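# Differential Privacy from Random Delays in Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known ways of making a constant function market maker (CFMM) differentially private add noise to trades or prices, and someone must pay for that noise. We show that waiting can replace it. If anonymous traders postpone their own orders by suitable independent random times, an unmodified public CFMM becomes private and every order is filled exactly. We determine the privacy of every such rule in a sufficiently busy market. The delays define an electrical network on the blocks, the optimal attack is a linear regression up to a small error, and $\epsilon$ is asymptotic to $\sqrt{2\mathcal R\log(1/\delta)}$, where $\mathcal R$ is an effective resistance. The main step is a ratio limit theorem for Poisson multinomial distributions whose error depends only logarithmically on the dimension. We then find the cost of privacy, including its constant. With $\lambda$ orders per block and a horizon of $T$ blocks, the least average latency of any independent rule for splitting and delaying orders is $(2/\pi^2+o(1))\log^2T\,\log(1/\delta)/(\lambda\epsilon^2)$ in the high-privacy regime. A hard deadline, in contrast, must grow like $\sqrt T$.

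## 1 Introduction

A constant function market maker (CFMM) exposes every trade made against it. Hiding the reserves does not help, because trade sizes can be recovered from prices [AEC21]. Hiding the sender is not enough either, because an observer who can account for the rest of the order flow can subtract it.

Chitra, Angeris and Evans [CAE21] proposed differential privacy as the remedy and asked how it trades off against price and latency. Their mechanism, Uniform Random Execution, perturbs trades with Laplace noise, splits them, and permutes them within a block. Other work on private market makers also uses noise, and shows that it is costly. It can make the market maker's loss unbounded [CPV16] unless it is financed by fees [FW18, GR23] or a subsidy [Nak26].

Permuting a block cannot hide its total. Moving orders between blocks can, because the observer does not know how many orders are still pending. This leads to two questions:

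- How private is a given pattern of random execution when no noise is added?
- What is the least latency at which traders acting independently can obtain $(\epsilon,\delta)$-privacy?

Theorem 1 answers the first. Join two blocks by a conductance equal to minus the covariance of their trade counts, and treat the unobserved future as the ground. Suppose every block has resistance to ground at most a small multiple of $1/\log^2(T/\delta)$. Then the privacy loss is an explicit linear statistic up to a small error, and its variance is an effective resistance. Arrival patterns and delay laws are otherwise arbitrary.

Theorem 2 answers the second. Put $\sigma^2=2\log(1/\delta)/\epsilon^2$. In the high-privacy regime, the optimal average latency $d$ at $\lambda$ orders per block satisfies
$$\lambda d=(1+o(1))\,\sigma^2\left(\frac{\log T}{\pi}\right)^2 .$$
The left side is the mean backlog. To leading order, the right side is the noise variance of the square-root factorization mechanism, with which a trusted curator releases a running count [FHU23]. Traders who never communicate obtain the same constant by waiting, and no way of splitting their orders improves on it.

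The difficulty is that the likelihood of the trade counts is a permanent, which the adversary may use in full. We reveal the counts one block at a time. Using stable polynomials [BBL09], we show that conditioning on one count changes the network almost exactly as Gaussian elimination would. We then reveal the blocks in random order and control the accumulated error with a martingale. This last idea comes from the Laplacian solver of Kyng and Sachdeva [KS16].

The closest result to Theorem 1 is due to Shvets [Shv26a]. He linearizes the likelihood ratio of a shuffled histogram, with the same inverse-covariance constant, for binary inputs and a fixed alphabet with full support. He treats growing alphabets when all other users share one law, in which case the ratio is exactly linear [Shv26b]. Our alphabet is the set of blocks, and the laws are all different. Blanket and clone bounds [BBGN19, FMT21] need other users who can directly imitate the target under both hypotheses, whereas here privacy can come from long chains of overlapping orders. The central limit theorems of [VV11, DDKT16, DKS16] need the smallest eigenvalue of the covariance to be polynomially large in the dimension. For our optimal rule it tends to zero.

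Independent delays are an old tool for unlinking the inputs and outputs of a mix [KEB98], and a centrally controlled noisy buffer appears in [CCMS19]. Our question is also a finite, quantitative form of deletion tolerance for perturbed lattices [HS13, PS14]. Testing with a slowly varying linear statistic, as we do in the lower bounds, comes from that literature. Peres and Sly [PS14] identified the inverse-square density as the critical one on the line, and our optimal rule uses it. They also showed that nonlinear tests can succeed where linear ones fail.

## 2 Preliminaries

Logarithms are natural. We write $C$ for absolute constants that may change from line to line, and $c_0$ for a sufficiently small absolute constant. Standard results that we use are stated in Appendix A.

### 2.1 Constant function market makers

A two-asset CFMM accepts a trade if its trading function, evaluated net of fees, is unchanged. Its reserves and prices are therefore determined by the sequence of executed trades. A *lot* is a market order to buy, or to sell, one unit of the first asset. We assume that the reserves suffice to fill all orders. Our privacy results hold for every trading function and fee.

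### 2.2 Differential Privacy

**Definition 1.** *Two laws $P,Q$ are $(\epsilon,\delta)$-close if $P(B)\le e^\epsilon Q(B)+\delta$ and $Q(B)\le e^\epsilon P(B)+\delta$ for all events $B$. An execution rule is $(\epsilon,\delta)$-private, for a given set of other orders, if the public records with and without one additional lot are $(\epsilon,\delta)$-close, whenever that lot arrives.*

Closeness is preserved by randomized post-processing [DR14].

### 2.3 Electrical networks

Let $V$ be a set of $N$ sites and let $\partial$ be an extra site, the ground. Conductances $c_{uv}\ge0$ on $V\cup\{\partial\}$ define the Laplacian form
$$L(f)=\sum_{\{u,v\}}c_{uv}(f_u-f_v)^2 .$$
If the network is connected, let $G$ be the inverse of the $V\times V$ block of $L$, extended by zero at $\partial$. The *effective resistance* from $a$ to ground is $G_{aa}$. We use the following facts [LP16, Ch. 2].

The minimum of $L(f)$ subject to $f_a=1$, $f_\partial=0$ is the *effective conductance* $1/G_{aa}$. The minimizer $Ge_a/G_{aa}$ takes values in $[0,1]$, and away from $a$ and $\partial$ it equals the weighted average of its neighbours. Moreover, $G_{aa}$ is at most the energy of any unit flow from $a$ to $\partial$. We write
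$$\rho=\max_{a\in V}G_{aa}.$$

## 3 Problem Construction

### 3.1 Threat Model

**Adversary.** Eve watches blocks $1,\dots,T$ and sees the size and direction of every executed trade. Trades come from a shielded pool, so she sees neither senders nor links between trades. The order of trades within a block depends only on public data and independent randomness. Eve is computationally unbounded. She knows the arrival time and size of every order except Alice's, and wants to decide whether Alice has traded.

**The crowd.** The other honest traders form the *crowd*. Only their random choices are secret. Their orders are fixed in advance and do not react to the public record.

**Reduction to counts.** When all honest trades are lots, Eve's view is a post-processing of the numbers of honest buys and sells in each block. This includes all prices and the results of her own adaptive trades. The two directions are independent, so we consider only Alice's.

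### 3.2 Random Delay Execution

In *Random Delay Execution*, the owner of lot $i$ privately draws a site from a law $\pi_i$ on $V\cup\{\partial\}$ and submits the lot then. Here $V$ is a set of observed blocks and $\partial$ means "after block $T$". Let $X_v$ be the number of crowd lots at site $v$. The law of $X$ is a Poisson multinomial distribution, and
$$\mathbf{Var}(f\cdot X)=L(f),\qquad c_{uv}=\sum_i\pi_i(u)\pi_i(v). \tag{1}$$

The conductance $1/G_{aa}$ is the residual variance of the linear regression of $X_a$ on the other observed counts. One might expect a lot at $a$ to be hidden whenever this is large, but that is false.

For an example, join $a$ to $\partial$ by $k^2$ disjoint paths of $k$ edges. On each edge put a lot that chooses an endpoint by a fair coin. Then $G_{aa}=4/k$. However, the interior counts of a path determine all its coins unless these all point the same way. So the other counts determine $X_a$ with probability at least $1-k^22^{1-k}$. We will show that this cannot happen when *all* the resistances are small.

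### 3.3 Conditioning and Elimination

Conditioning destroys the independence of the lots, so we work in a larger class. Call a bounded random vector $X$ of nonnegative integers *stable* if its coordinates have a constant sum and its generating polynomial $F(z)=\mathbf E\prod_vz_v^{X_v}$ is nonzero whenever all $\operatorname{Im}z_v>0$.

Our count vector is stable, since $F=\prod_i\sum_v\pi_i(v)z_v$. Conditioning on one coordinate of a stable vector leaves the others stable, and the covariance of a stable vector is a Laplacian with $c_{uv}=-\mathbf{Cov}(X_u,X_v)$. These facts are known [BBL09] and are recalled in Appendix B.

Fix a site $v$, and let $X_v$ have mean $m$ and variance $c=\sum_uc_{uv}$. Given $f$ on the other sites, extend it by $f_v=\sum_uc_{uv}f_u/c$ and set
$$L^v(f)=L(f),\qquad K(f)=\sum_uc_{uv}(f_u-f_v)^2\le L^v(f).$$
The form $L^v$ is the Schur complement. It would be the conditional covariance if $X$ were Gaussian. Let $L_s$ be the true covariance of the other coordinates given $X_v=s$, and put $\Delta=L_{X_v}-L^v$.

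**Claim 1** (Conditioning is close to elimination)**.** *There is an absolute constant $C_0\ge1$ such that the following holds for stable $X$ with $c\ge C$. Let $\eta=C_0(\sqrt c+|X_v-m|)/c$. On the event $\eta\le1/4$ we have $|\Delta(f)|\le\eta K(f)$ for all $f$. Moreover, for each $f$,*
$$\big|\mathbf E[\Delta(f);\,\eta\le1/4]\big|\le CK(f)/c .$$

The error is controlled by the energy at $v$ alone. This lets us repeat the step $N-1$ times with only a logarithmic loss. From now on, let $0<\delta\le1/2$ and
$$\Lambda=\log(N/\delta),\qquad\gamma=\rho\Lambda^2 .$$

**Claim 2** (Linear prediction is nearly optimal)**.** *Let $X$ be stable on $V\cup\{\partial\}$ with $\gamma\le c_0$. For each $a\in V$, with probability at least $1-e^{-10\Lambda}$,*
$$\mathbf{Var}\big(X_a\mid X_u,\ u\in V\setminus\{a\}\big)\ge\frac{1-C\sqrt\gamma}{G_{aa}} .$$

The proofs are in Appendices B and C.

### 3.4 Differential Privacy

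Let $P$ be the law of the crowd's counts on $V$. Let $P_p$ be the law of the counts when Alice adds a lot with law $p$. Absence corresponds to the point mass at $\partial$. For two laws $p,q$, define
$$Z(x)=(p-q)^{\mathsf T}G\,(x-\mathbf EX),\qquad\mathcal R=(p-q)^{\mathsf T}G\,(p-q),\qquad\mathcal E=\gamma^{1/6}\sqrt{\rho\Lambda}.$$
Thus $\mathcal R=\mathbf{Var}\,Z(X)$ is the effective resistance between the distributions $p$ and $q$. When $q$ is absence, $\mathcal R\le\rho$.

**Theorem 1** (Privacy is effective resistance)**.** *Let the laws $\pi_i,p,q$ be arbitrary, and suppose that the network* (1) *is connected with $\gamma\le c_0$.*

1. *On a set of probability at least $1-\delta$ under both $P_p$ and $P_q$,*
$$\left|\log\frac{P_p(x)}{P_q(x)}-Z(x)\right|\le C\mathcal E .$$
2. *The laws $P_p,P_q$ are $(\epsilon,\delta)$-close for $\epsilon=\sqrt{2\mathcal R\log(8/\delta)}+C\mathcal E$.*
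3. *Let $\epsilon_*=\sqrt{2\mathcal R\log(1/\delta)}$. Along any sequence of such instances with $\delta\to0$, $\mathcal E=o(\epsilon_*)$ and $\mathcal R=\delta^{o(1)}$, the least $\epsilon$ for which $P_p,P_q$ are $(\epsilon,\delta)$-close is $(1+o(1))\epsilon_*$.*

For example, $\mathcal E=o(\epsilon_*)$ whenever $\delta\le1/N$, $\gamma\to0$ and $\mathcal R$ is comparable to $\rho$.

We sketch the proof here and give it in Appendix D. Given the other counts, $X_a$ is a sum of independent Bernoulli variables. The effect of shifting it by one is then determined by its conditional mean and variance. By Claim 2, that variance accounts for nearly all of the regression residual, which forces the conditional mean to be close to the linear prediction.

The theorem never uses that sites are times. It applies to every single-message shuffle protocol on a finite alphabet, with any one symbol serving as $\partial$.

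### 3.5 Orders of Arbitrary Size

Every positive integer $x$ can be written as $\sum_{j<k}b_j2^j$ with $b_j\in\{1,2\}$ and $k=\lfloor\log_2(x+1)\rfloor$. Let each trader split her order into these pieces and delay them independently. No digit is zero, so an order supplies cover in every denomination used by any smaller order.

**Corollary 1.** *Let Alice's order have size $x$, and let $\epsilon\le1$. Compute $\rho$ using one lot for each crowd order in her direction of size at least $x$. If $Ck\rho\log^2(kN/\delta)\le\epsilon^2$, then the public records with and without her whole order are $(\epsilon,\delta)$-close.*

*Proof.* Adding the remaining crowd pieces is post-processing. Put $\delta_0=\delta/(8k)$ and $\epsilon_0=C\sqrt{\rho\log(N/\delta_0)}$. By Theorem 1, one piece is $(\epsilon_0,\delta_0)$-private, so each denomination is $(2\epsilon_0,3\delta_0)$-private. The $k$ denominations are independent. Advanced composition [DR14, Theorem 3.20] gives the parameters $C\epsilon_0\sqrt{k\log(2/\delta)}+Ck\epsilon_0^2\le\epsilon$ and $3k\delta_0+\delta/2\le\delta$. ∎

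## 4 Worst-Case Bounds on Latency and Price

Suppose that $\lambda\ge1$ crowd lots arrive in each block. An *independent rule* assigns to each arrival time $t$ the law of a random schedule $\nu$. This is a probability vector on the blocks $s\ge t$, and $\nu(s)$ is the fraction of the lot executed in block $s$. All traders, including Alice, draw their schedules independently. A lot may be split in any way, and its pieces may have correlated delays.

The *average latency* is the mean over $t\le T$ of $\mathbf E\sum_s\nu(s)(s-t)$. A rule has *deadline* $\tau$ if no piece ever waits more than $\tau$ blocks.

Put $\ell=\log(1/\delta)$ and $\sigma^2=2\ell/\epsilon^2$. We consider the regime
$$T\to\infty,\qquad\delta\le1/T,\qquad\epsilon=T^{-o(1)},\qquad\epsilon^2\ell\to0. \tag{2}$$
One example is $\delta=T^{-2}$, $\epsilon=1/\log T$. In this regime $\sigma=T^{o(1)}$. The rate $\lambda$ may depend on $T$ in any way.

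**Theorem 2** (The cost of privacy)**.** *Under* (2)*, among all $(\epsilon,\delta)$-private independent rules,*

1. *the least average latency is $(1+o(1))\,\sigma^2\log^2T/(\pi^2\lambda)$;*
2. *the least deadline is $\Theta\big(1+\sigma\sqrt{T/\lambda}\big)$.*

*Both are attained without splitting lots.*

### 4.1 Upper Bounds

The optimal rule groups blocks into short epochs. Most lots execute in their own epoch, and a lot waits $k\ge1$ epochs with probability proportional to $1/(k(k+1))$. Corrections are needed at the two ends of the horizon. Appendix E gives the details and proves the following.

**Claim 3** (Rules of low resistance)**.** *Let $T\to\infty$ and $1\le b\le\sqrt T$. There is a delay rule with $N\le T$, $\rho\le1/b$ and average latency at most $(1+o(1))\,b\log^2T/(\pi^2\lambda)$. There is another with $N\le T$, $\rho\le1/b$ and deadline $O(1+\sqrt{bT/\lambda})$.*

Take $b=\kappa\sigma^2$ for a fixed $\kappa>1$. Under (2), $\Lambda\le2\ell$ and $\gamma\le2\epsilon^2\ell\to0$. Theorem 1 gives a privacy parameter of at most $(1+o(1))\sqrt{2\ell/b}$, which is eventually below $\epsilon$. Letting $\kappa\downarrow1$ proves both upper bounds.

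For any $\epsilon\le1$ and $\delta\le1/T$, one can instead take $b=C(\ell/\epsilon^2+\ell^2)$, provided this is at most $\sqrt T$. The average latency is then $O(b\log^2T/\lambda)$.

### 4.2 Lower Bounds

Let $\phi$ be a function from blocks to $[0,1]$ that vanishes after block $T$. Eve can compute the $\phi$-weighted volume. Write $Y$ for the crowd's contribution and $A=\sum_s\nu(s)\phi(s)$ for Alice's. By independence and Jensen's inequality,
$$\mathbf{Var}\,Y\le\lambda\sum_{t\le T}\mathbf E\sum_s\nu(s)\big(\phi(s)-\phi(t)\big)^2, \tag{3}$$
where $\nu$ is the schedule of a lot arriving at $t$. Appendix F proves the next claim.

**Claim 4** (Privacy requires variance)**.** *Under* (2)*, if the rule is $(\epsilon,\delta)$-private and $\mathbf EA=1-o(1)$, then $\mathbf{Var}\,Y\ge(1-o(1))\sigma^2$.*

**Average latency.** Let a private rule have average latency $d$. We may assume $d\le\sigma^2\log^2T$. Put $h=(1+d)\log^2T$ and $H=T/\log T$, so that $\log(H/h)\sim\log T$. Let $\Phi(x)$ be $\log(H/|x|)/\log(H/h)$, clipped to $[0,1]$. For $k\ge0$,
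$$\int_{\mathbf R}\big(\Phi(x+k)-\Phi(x)\big)^2dx\le\frac1{\log^2(H/h)}\int_{\mathbf R}\log^2\left|\frac{x+k}x\right|dx=\frac{\pi^2k}{\log^2(H/h)} .$$
The last step holds because $\pi^{-1}\log|(x+k)/x|$ is the Hilbert transform of the indicator of an interval of length $k$, and this transform is an $L^2$ isometry.

For real $u\in(0,T-H]$, take $\phi(s)=\Phi(s-u)$ and call the resulting statistic $Y_u$. Integrating (3) gives
$$\int\mathbf{Var}\,Y_u\,du\le\frac{\pi^2\lambda Td}{\log^2(H/h)} .$$
At most $T/\log T$ arrival times have mean latency above $(1+d)\log T$. Hence there is a $u$ for which $\lceil u\rceil$ is not such a time and $\mathbf{Var}\,Y_u\le(1+o(1))\pi^2\lambda d/\log^2T$.

Let Alice arrive at $\lceil u\rceil$. Pieces that wait at most $h-1$ blocks have weight one, so $\mathbf EA=1-o(1)$ by Markov's inequality. Claim 4 now gives the lower bound on $d$.

**Deadline.** We may assume $\tau\le T/4$. Let $\phi$ equal $1$ up to $T/2$ and fall linearly to $0$ at $T$. If Alice arrives in block $1$, then $A=1$. By (3), $\mathbf{Var}\,Y\le4\lambda\tau^2/T$. Claim 4 forces both $\tau\ge1$ and $\tau\ge(\frac12-o(1))\sigma\sqrt{T/\lambda}$. This completes the proof of Theorem 2. ∎

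### 4.3 Price Impact

The pool receives exactly the orders that traders wanted, so there are no noise trades to finance. Prices change only through timing. Consider a feeless pool whose marginal price is $\mu$-Lipschitz in its reserve of the first asset. After block $t$, its price differs from the price under immediate execution by at most $\mu|B_t|$, where $B_t$ is the number of pending buys minus pending sells.

Both $|\mathbf EB_t|$ and $\mathbf{Var}\,B_t$ are at most the expected number of pending lots. With $\lambda$ buys and $\lambda$ sells per block we have $\mathbf EB_t=0$. The mean squared price deviation, averaged over blocks, is then at most $2\mu^2\lambda d$. For the optimal rule, the root mean square deviation is therefore at most
$$(2/\pi+o(1))\,\mu\log T\,\sqrt{\log(1/\delta)}/\epsilon,$$
whatever the trading volume.

## 5 Conclusion

Anonymity and independent delays make a public CFMM differentially private. The privacy loss is governed by an effective resistance, and the optimal latency is known to leading order in the regime (2).

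The guarantees cover a chosen horizon, and Theorem 2 shows that the latency must grow with it. They also assume a crowd whose orders do not react to prices. We have not optimized the absolute constants. We do not know whether the condition $\rho\Lambda^2\le c_0$ can be weakened to $\rho\Lambda\le c_0$, as would be natural for a Gaussian approximation at failure probability $\delta$.

## A Standard Results

**Tail bounds.** Let $Y$ have variance $v$ and be a sum of independent centered variables, each at most $b$ in absolute value. We use the bounds of Bennett, Bernstein and Kolmogorov (for the last, see [Sto74, §5.2]):

- **(T1)** $\mathbf Ee^{\theta Y}\le\exp(v\theta^2(1+b|\theta|)/2)$ when $b|\theta|\le1$.
- **(T2)** $\mathbf{Prob}[|Y|>\sqrt{2vx}+bx]\le2e^{-x}$.
- **(T3)** If $x\to\infty$ and $bx/\sqrt v\to0$, then $\mathbf{Prob}[Y>x\sqrt v]=\exp(-(1+o(1))x^2/2)$.

**Stable polynomials.** Let $\mathbf H$ be the open upper half-plane. A polynomial is stable if it has no zero with all variables in $\mathbf H$.

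- **(S1)** Differentiating a stable polynomial, or fixing a variable at a real value, gives a stable polynomial or zero [Wag11, Lemma 2.4].
- **(S2)** If $F$ is stable, then $\operatorname{Im}(\partial_uF/F)\le0$ when all variables lie in $\mathbf H$, as one sees by factoring in $z_u$. By continuity this holds at boundary points where $F\ne0$.
- **(S3)** A real rational function with nonnegative imaginary part on $\mathbf H$ has the form $a\zeta+b+\sum_j\beta_j/(x_j-\zeta)$, with $a,\beta_j\ge0$ and $b,x_j$ real.

**Bernoulli sums.** The next lemma follows from Darroch's theorem [Dar64]: if the mean of a sum of independent Bernoulli variables is an integer, then it is a mode. This use of it appears in [Pit97].

**Lemma 1.** *Let $S$ be a sum of independent Bernoulli variables with mean $m$, variance $c$ and mass function $P_s$. For $|\theta|\le1$,*
$$\mathbf Ee^{\theta(S-m)}\ge\exp\big(c\theta^2(1-|\theta|)/2\big).$$
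*If $c\ge C$ and $s$ is an integer with $|s-m|\le3c/4$, then*
$$\log\frac{P_{s-1}}{P_s}=\frac{s-m}c+O\!\left(\frac{(s-m)^2}{c^2}+\frac1c\right),\qquad0\le\log\frac{P_s^2}{P_{s-1}P_{s+1}}\le\frac Cc .$$

*Proof.* Tilting by $e^{\theta S}$ gives another Bernoulli sum. Its mean $m(\theta)$ and variance $c(\theta)=m'(\theta)$ satisfy $|c'(\theta)|\le c(\theta)$. Thus $c(\theta)\ge ce^{-|\theta|}$, and integrating twice gives the first bound.

It also follows that $|c(\theta)-c|\le|m(\theta)-m|$. Since $c(\theta)\to0$ as $\theta\to\pm\infty$, the inverse $\theta(s)$ of $m(\theta)$ exists for $|s-m|<c$. It satisfies $\theta(m)=0$ and $|1/\theta'(s)-c|\le|s-m|$. Darroch's theorem at the tilts $\theta(s-1)$ and $\theta(s)$ gives
$$\theta(s-1)\le\log(P_{s-1}/P_s)\le\theta(s).$$
Both remaining bounds follow. ∎

## B Proof of Claim 1

Write $F=\sum_sz_v^sF_s$. By (S1), every nonzero $F_s$ is stable, so conditioning on $X_v=s$ preserves stability. Also, $\mathbf Ey^{X_v}$ has only real roots. Hence $X_v$ is distributed as a Bernoulli sum, and its support is an interval.

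Let $m_s$ be the mean of the other coordinates given $X_v=s$. For $s$ and $s+1$ in the support, put $w_s=m_s-m_{s+1}$. For a probability vector $w$, write $\mathbf{Var}_w(f)=\sum_uw(u)f_u^2-(w\cdot f)^2$.

**Step 1: consecutive values.** We show that $w_s$ is a probability vector and that
$$|L_s(f)-L_{s+1}(f)|\le\mathbf{Var}_{w_s}(f). \tag{4}$$
In particular $m_s$ decreases in $s$, so $c_{uv}\ge0$.

Let $H$ be $F_s/F_{s+1}$, scaled so that $H(\mathbf 1)=1$. It is homogeneous of degree one. Applying (S2) to $\partial_v^sF$ at $z_v=0$ shows that $\operatorname{Im}H\ge0$ when all variables lie in $\mathbf H$.

The function $\psi(h)=\log H(e^h)$ has gradient $w_s$ and Hessian $L_s-L_{s+1}$ at $0$. Homogeneity gives $w_s\cdot\mathbf 1=1$. Expanding $H(\mathbf 1+ity)$ as $t\downarrow0$, for positive vectors $y$, gives $w_s\ge0$.

Let $Q$ be the second derivative of $H$ at $\mathbf 1$ in direction $f$. As $\zeta\to\infty$,
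$$H(\zeta\mathbf 1+f)=\zeta+w_s\cdot f+\frac Q{2\zeta}+O(\zeta^{-2}).$$
By (S3), $Q\le0$. Therefore $L_s(f)-L_{s+1}(f)=\mathbf{Var}_{w_s}(f)+Q\le\mathbf{Var}_{w_s}(f)$.

The function $1/H(1/z)=-1/H(-1/z)$, with reciprocals taken coordinatewise, has the same properties as $H$. It replaces $\psi(h)$ by $-\psi(-h)$, which has the same gradient and the opposite Hessian. This gives the other half of (4).

**Step 2: the conditional mean.** Write $P(y)=\mathbf Ey^{X_v}=y^{s_0}\prod_j(y+r_j)/(1+r_j)$ with $r_j>0$. Then $X_v$ has the law of $S=s_0+\sum_jB_j$, for independent Bernoulli variables $B_j$ with means $p_j=1/(1+r_j)$. Put $c_j=p_j(1-p_j)$, so that $\sum_jc_j=c$.

For $u\ne v$, the function $\mathbf E[X_uy^{X_v}]/P(y)$ has nonpositive imaginary part on $\mathbf H$, by (S2). It is bounded for $y>0$, so it has no pole at $0$ or $\infty$. By (S3) it equals
$$\alpha_u+\sum_jb_j(u)\frac{r_j}{y+r_j},\qquad b_j(u)\ge0,$$
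where each residue is shared equally among repeated roots.

The sum of these functions over $u$ is a constant minus $yP'(y)/P(y)$. Comparing residues shows that each $b_j$ is a probability vector. Since $P(y)r_j/(y+r_j)=\mathbf E[(1-B_j)y^S]$, comparing coefficients gives
$$m_s=\text{const}-\sum_j\mathbf E[B_j\mid S=s]\,b_j,\qquad\text{and so}\qquad c_{uv}=\sum_jc_jb_j(u). \tag{5}$$

**Step 3: the average error.** We show that
$$-K(f)/c\le\mathbf E\Delta(f)\le0. \tag{6}$$
Put $\varphi_j=b_j\cdot f-f_v$. By (5), $\sum_jc_j\varphi_j=0$. By (5) and Jensen's inequality, $\sum_jc_j\varphi_j^2\le K(f)$. Let
$$g(S)=\mathbf E\Big[\sum_j\varphi_j(B_j-p_j)\,\Big|\,S\Big].$$
Then $\mathbf E[f\cdot X\mid X_v=s]=\text{const}-g(s)$. The law of total variance gives $\mathbf E\Delta(f)=-\mathbf Eg^2$.

Let $D$ be the forward difference operator. Set $a_j=\mathbf E\,Dg(S-B_j)$ and $a_{jk}=\mathbf E\,D^2g(S-B_j-B_k)$. Then
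$$a_j-a_k=(p_k-p_j)a_{jk},\qquad\mathbf E[g(S)(B_j-p_j)(B_k-p_k)]=c_jc_ka_{jk}.$$
Bessel's inequality gives $\sum_{j<k}c_jc_ka_{jk}^2\le\mathbf Eg^2$. Using $\sum_jc_j\varphi_j=0$ and then Cauchy–Schwarz,
$$\mathbf Eg^2=\sum_jc_j\varphi_ja_j=\frac1c\sum_{j<k}c_jc_k(\varphi_j-\varphi_k)(a_j-a_k)\le\frac1c\sqrt{cK(f)}\,\sqrt{\mathbf Eg^2}.$$
This proves (6).

**Step 4: central values.** Call $s$ *central* if $|s-m|\le c/2$. Let $P_s$ and $Q_s$ be the mass functions of $S$ and $S-B_j$. From $P_s=p_jQ_{s-1}+(1-p_j)Q_s$ we get
$$\mathbf E[B_j\mid S=s+1]-\mathbf E[B_j\mid S=s]=c_j\,\frac{Q_s^2-Q_{s-1}Q_{s+1}}{P_sP_{s+1}} .$$
For central $s$, Lemma 1 shows that $Q_{s-1},Q_s,Q_{s+1}$ are within constant factors of each other, and that the numerator is at most $CQ_s^2/c$. So the display is at most $Cc_j/c$. By (5), $w_s(u)\le Cc_{uv}/c$. Hence
$$\mathbf{Var}_{w_s}(f)\le CK(f)/c\qquad\text{for central }s. \tag{7}$$

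**Step 5: conclusion.** Let $s_*=\lfloor m\rfloor$. Sum (4) over the values between $s_*$ and $X_v$, and let $W$ be the total of the noncentral terms. By (7),
$$|L_{X_v}(f)-L_{s_*}(f)|\le C|X_v-s_*|K(f)/c+W. \tag{8}$$
If $X_v$ is central, then $W=0$.

Put $\tau_s=\mathbf{Cov}(X_v,\mathbf 1\{X_v>s\})\ge0$. A noncentral $s$ contributes to $W$ with probability $\mathbf{Prob}[X_v>s]$ if $s>m$, and $\mathbf{Prob}[X_v\le s]$ if $s<m$. In both cases this is at most $2\tau_s/c$. Since $m_{X_v}=\text{const}-\sum_sw_s\mathbf 1\{X_v>s\}$, we have $\sum_s\tau_sw_s(u)=c_{uv}$. Therefore
$$\mathbf EW\le\frac2c\sum_s\tau_s\sum_uw_s(u)(f_u-f_v)^2=\frac{2K(f)}c .$$

Taking expectations in (8) and using (6) gives $|L_{s_*}(f)-L^v(f)|\le CK(f)/\sqrt c$. For a suitable $C_0\ge1$, it follows that $|\Delta(f)|\le\eta K(f)+W$. If $\eta\le1/4$, then $X_v$ is central and $W=0$ for every $f$. This is the first assertion. Finally,
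$$\mathbf E[|\Delta(f)|;\,\eta>1/4]\le4K(f)\,\mathbf E\eta^2+\mathbf EW\le CK(f)/c,$$
which together with (6) gives the second. ∎

## C Proof of Claim 2

Reveal the counts in $V\setminus\{a\}$ in a uniformly random order, independent of $X$. At each stage the unrevealed counts, including $X_\partial$, are conditionally stable. For an unrevealed $u\in V$, let $\mathcal C_u$ be its effective conductance to ground in the current covariance network. Its initial value is $\mathcal C_u^0\ge1/\rho$. At the end, $\mathcal C_a$ is the conditional variance in the claim.

Let $\xi=C_1\sqrt\gamma$, with $C_1$ chosen below. Taking $c_0$ small ensures $\xi\le1/2$. Stop at the first failure of either type:

- **Type I:** the revealed count has $\eta>1/4$.
- **Type II:** it has $\eta\le1/4$, but afterwards some unrevealed $u$ has $\mathcal C_u<e^{-\xi}\mathcal C_u^0$.

The variance of a count is at least its effective conductance. So before stopping, every unrevealed count in $V$ has variance $c\ge1/(2\rho)$, and Claim 1 applies. By (T2), a type I failure has probability at most $2Ne^{-1/(C\rho)}\le\frac12e^{-10\Lambda}$.

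**One step.** Fix an unrevealed $u$. Let $f$ minimize the current energy subject to $f_u=1$, $f_\partial=0$. For an unrevealed $v\ne u$ in $V$, put
$$k_v=\frac1{\mathcal C_u}\sum_xc_{xv}(f_x-f_v)^2 .$$
Then $k_v\le1$ and $\sum_vk_v\le2$.

Suppose that $v$ is revealed and $\eta\le1/4$. Since $f_v$ is the weighted average of its neighbours, $K(f)=k_v\mathcal C_u$ and $f$ also minimizes $L^v$. Let $g$ vanish at $u$ and $\partial$. Claim 1 and polarization give $|\Delta(f,g)|\le\eta\sqrt{K(f)K(g)}$. As $L^v(g)\ge K(g)$,
$$\begin{aligned}L_{X_v}(f+g)&\ge\mathcal C_u+\Delta(f)-2\eta\sqrt{K(f)K(g)}+(1-\eta)K(g)\\&\ge\mathcal C_u+\Delta(f)-2\eta^2K(f).\end{aligned}$$
This bounds the new conductance $\mathcal C_u'$ from below. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
$$\log\frac{\mathcal C_u}{\mathcal C_u'}\le U:=-\frac{\Delta(f)}{\mathcal C_u}+5\eta^2k_v,\qquad|U|\le3\eta k_v .$$
Claim 1 also gives $\mathbf E[U;\,\eta\le1/4]\le Ck_v/c$.

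Set $\alpha=\rho^{-1/2}$, so that $1\le\alpha\le\sqrt{2c}$. By (T1), $\mathbf E[\eta^2e^{3\alpha\eta}]\le C/c$. The inequality $e^x\le1+x+x^2e^{|x|}$ now yields
$$\mathbf E\big[(\mathcal C_u/\mathcal C_u')^\alpha;\,\eta\le1/4\big]\le1+C\alpha^2k_v/c\le1+Ck_v. \tag{9}$$

**All steps.** Consider the process $M_u=(\mathcal C_u^0/\mathcal C_u)^\alpha$. Set it to zero at a type I failure. Otherwise freeze it when $u$ is revealed or after a type II failure.

When $j$ candidates remain, the next site is uniform among them. By (9) and $\sum_vk_v\le2$, this step multiplies the conditional expectation of $M_u$ by at most $1+C/j$. Its final expectation is therefore at most $(eN)^C$.

If $u$ causes a type II failure, the final value of $M_u$ exceeds $e^{\alpha\xi}=e^{C_1\Lambda}$. By Markov's inequality and a union bound, a type II failure has probability at most $N(eN)^Ce^{-C_1\Lambda}$. This is at most $\frac12e^{-10\Lambda}$ for a large absolute $C_1$. If no failure occurs, the final $\mathcal C_a$ is at least $e^{-\xi}/G_{aa}$. ∎

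## D Proof of Theorem 1

**One site.** Fix $a\in V$. Put $R=G_{aa}$, $Z_a=e_a^{\mathsf T}G(X-\mathbf EX)$ and $Y=Z_a/R$. Then $Y$ has variance $1/R$ and is a sum of independent centered variables bounded by $1$.

Given the other counts in $V$, the count $X_a$ is a Bernoulli sum, with some mean $m$ and variance $c$. The coefficient of $X_a$ in $Y$ is one. So $Y=M+(X_a-m)$, where $M$ depends only on the other counts.

Take $\theta=\gamma^{-1/6}\sqrt{\rho\Lambda}$. Since $\rho\Lambda\le2\gamma$, we have $\theta\le2\gamma^{1/3}$. Apply Lemma 1 conditionally and (T1) unconditionally, at both $\theta$ and $-\theta$. This gives
$$\mathbf E\exp\left(\theta|M|+\frac{\theta^2(1-\theta)c}2\right)\le2\exp\left(\frac{\theta^2(1+\theta)}{2R}\right).$$
We have $R\Lambda/\theta^2\le\gamma^{1/3}$. So by Markov's inequality, except with probability $e^{-10\Lambda}$,
$$\frac{2R|M|}\theta+(1-\theta)Rc\le1+\theta+22\gamma^{1/3}.$$
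By Claim 2, $Rc\ge1-C\sqrt\gamma$ except with the same probability. Together these imply
$$|Rc-1|\le C\gamma^{1/3},\qquad R|M|\le C\theta\gamma^{1/3}=C\mathcal E .$$

On this event, (T2) applied conditionally gives $|X_a-m|\le C\sqrt{\Lambda/R}$, except with probability $e^{-10\Lambda}$. Then $|Z_a|\le C\sqrt{\rho\Lambda}$. Since $\rho\Lambda\le C\mathcal E$, Lemma 1 gives
$$\log\frac{P(X-e_a)}{P(X)}=\frac{X_a-m}c+O(\rho\Lambda)=Z_a+O(\mathcal E).$$
The same estimate holds for $\log(P(X)/P(X+e_a))$.

**Part 1.** By a union bound, there is a set $\Omega$ with $P(\Omega^c)\le3Ne^{-10\Lambda}\le\delta/100$ on which, for all $a$,
$$\frac{P(x-e_a)}{P(x)}=1+Z_a+O(\mathcal E),\qquad|Z_a|\le C\sqrt{\rho\Lambda},\qquad P(x)\le2P(x+e_a). \tag{10}$$
These hold trivially for $a=\partial$, with $e_\partial=0$ and $Z_\partial=0$.

Now $P_p(x)=\sum_ap(a)P(x-e_a)$. Average (10) over $p$ and over $q$, and take logarithms. This gives $\log(P_p/P_q)=Z+O(\mathcal E)$ on $\Omega$. The last inequality in (10) shows that, for every set $B$,
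$$P_p(B)\le2P(B)+\delta/100, \tag{11}$$
and likewise for $q$. Taking $B=\Omega^c$ proves part 1.

**Part 2.** The entries of $G$ lie in $[0,\rho]$, so the independent summands of $Z(X)$ are bounded by $2\rho$. By (T2),
$$|Z|\le\sqrt{2\mathcal R\log(8/\delta)}+C\rho\Lambda$$
outside a set of $P$-probability $\delta/4$. By (11), the union of this set with $\Omega^c$ has probability less than $\delta$ under both $P_p$ and $P_q$. Off that union, $|\log(P_p/P_q)|\le\epsilon$.

**Part 3.** Part 2 gives the upper bound. For the lower bound, fix $0<b'<b<1$ and let $B=\Omega\cap\{Z>b\epsilon_*\}$. Since $\rho\log(1/\delta)\le C\mathcal E=o(\epsilon_*)$, (T3) applies and gives $P(B)\ge\delta^{b^2+o(1)}$.

On $B$ we have $P_p\ge P/2$ and $P_q\le e^{-(b-o(1))\epsilon_*}P_p$. Also $\epsilon_*$ is bounded, and $\epsilon_*\ge\sqrt{\mathcal R}=\delta^{o(1)}$. Hence, eventually,
$$P_p(B)-e^{b'\epsilon_*}P_q(B)\ge\tfrac12\big(1-e^{-(b-b'-o(1))\epsilon_*}\big)P(B)\ge\delta^{b^2+o(1)}>\delta .\qquad∎$$

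## E Proof of Claim 3

**Epochs.** Group the blocks into $N=\lfloor T/w\rfloor$ epochs of length $w$, each receiving $n=\lambda w$ lots. These are the sites $1,\dots,N$, and all larger sites are identified with $\partial$. A lot assigned to an epoch executes in its last block. Lots assigned to $\partial$, or arriving after the last full epoch, execute in block $T+1$. A delay of $k$ epochs costs at most $wk+w-1$ blocks.

**The rule for average latency.** Take $w=\lceil b(\log T)^{3/2}/\lambda\rceil$, so that $N\to\infty$. Put $H=\lceil N/\sqrt{\log N}\rceil$ and $J(k)=1/(k(k+1))$. For a parameter $\beta$, a lot arriving in epoch $x$ does the following:

- It moves to $x+k$, for $k\ge1$, with probability $\beta J(k)$ if $x>H$ and $7\beta J(k)$ if $x\le H$.
- It moves to $\partial$ with a further probability $10\beta/H$.
- It stays at $x$ with the remaining probability, which is at least $1-17\beta$.

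Let $f$ be a function on the positive integers that vanishes beyond $N$. Define
$$A_+(f)=\sum_{1\le x<y}J(y-x)(f_x-f_y)^2,$$
and let $A_H(f)$ be the part of this sum with $x\le H$. In each conductance $c_{xy}$ with $x<y$, keep only the lots that arrive at $x$. This gives
$$L(f)\ge n\beta(1-17\beta)\big(A_+(f)+6A_H(f)+10\|f\|_2^2/H\big). \tag{12}$$

We compare this with the form $A(g)=\sum_{x<y}J(y-x)(g_x-g_y)^2$ on all of $\mathbf Z$. Let $\chi_x=\max(0,1-(x-1)/H)$, and extend $f$ by $\tilde f_{1-x}=\chi_xf_x$ for $x\ge1$. Note that $\sum_kJ(k)\min(1,k/H)^2\le2/H$.

For two reflected sites $1-x$ and $1-y$ with $x<y$, write
$$\chi_xf_x-\chi_yf_y=\chi_y(f_x-f_y)+(\chi_x-\chi_y)f_x .$$
These pairs contribute at most $2A_H(f)+4\|f\|_2^2/H$ to $A(\tilde f)$. For a reflected site $1-x$ and a site $y\ge1$, write
$$\chi_xf_x-f_y=\chi_x(f_x-f_y)-(1-\chi_x)f_y .$$
Their distance $x+y-1$ is at least $|x-y|$ and at least $x-1$. So these pairs contribute at most $4A_H(f)+4\|f\|_2^2/H$. Since $\|\tilde f\|_2^2\le2\|f\|_2^2$, the bracket in (12) is at least $A(\tilde f)+\|\tilde f\|_2^2/H$.

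By Fourier inversion and Cauchy–Schwarz, $f_a^2\le\Gamma\,(A(\tilde f)+\|\tilde f\|_2^2/H)$ for every $a$, where
$$\Gamma=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}{\hat A(\theta)+1/H},\qquad\hat A(\theta)=2\sum_{k\ge1}J(k)(1-\cos k\theta).$$
The function $\hat A$ is continuous and positive away from $0$. As $\theta\to0$,
$$\hat A(\theta)\sim2|\theta|\int_0^\infty\frac{1-\cos t}{t^2}\,dt=\pi|\theta| .$$
Hence $\Gamma\sim\pi^{-2}\log N$, and $\rho\le\Gamma/(n\beta(1-17\beta))$. Since $b\Gamma/n\to0$, we obtain $\rho\le1/b$ with $\beta=(1+o(1))\,b\log N/(\pi^2n)$.

Finally, $\sum_kJ(k)\min(k,N)\le1+\log N$. The average delay in epochs is therefore at most
$$\beta(1+6H/N)(1+\log N)+10\beta N/H=(1+o(1))\beta\log N .$$
Multiplying by $w$ and adding $w-1\le b(\log T)^{3/2}/\lambda$ gives the stated latency.

**The rule for a deadline.** Let each lot stay in its epoch with probability $1/2$, and otherwise wait a number of epochs uniform on $\{1,\dots,r\}$. Sites at distance at most $r$ are then joined by conductance at least $n/(4r)$.

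Cut the sites after $a$ into consecutive intervals of length $\lceil r/2\rceil$. Send a unit flow from $a$ uniformly to the first interval, and then uniformly from each interval to the next, until it is absorbed at $\partial$. The first stage has energy at most $8/n$. There are at most $1+2N/r$ further stages, each of energy at most $16/(nr)$. Thus
$$\rho\le\frac{24}n+\frac{32N}{nr^2}.$$
Taking $w=\lceil48b/\lambda\rceil$ and $r=\lceil8\sqrt{bN/n}\,\rceil$ gives $\rho\le1/b$. The deadline is at most $w(r+1)\le8\sqrt{bT/\lambda}+2w=O(1+\sqrt{bT/\lambda})$. ∎

## F Proof of Claim 4

Suppose that $\mathbf{Var}\,Y\le\kappa^2\sigma^2$ along a subsequence, for a fixed $\kappa\in(0,1)$. Center $Y$, and add independent centered variables bounded by $1$ until its variance is exactly $\kappa^2\sigma^2$. This is post-processing, so for all $y$,
$$\mathbf{Prob}[Y+A>y]\le e^\epsilon\,\mathbf{Prob}[Y>y]+\delta .$$
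Let $S_k$ be a sum of $k$ independent copies of $A$, independent of $Y$. Applying this inequality to one copy at a time, conditionally on the others, gives
$$\mathbf{Prob}[Y+S_k>y]\le e^{k\epsilon}\big(\mathbf{Prob}[Y>y]+k\delta\big). \tag{13}$$

Take $y=\kappa\sigma\sqrt{2\ell}=2\kappa\ell/\epsilon$ and $k=\lceil sy\rceil$, for a fixed $s\in(0,1)$. Under (2), $\log k=o(\ell)$ and $\epsilon\to0$. By (T3), $\mathbf{Prob}[Y>ty]=e^{-(t^2+o(1))\ell}$ for each fixed $t>0$. So the right side of (13) is $\exp((2\kappa s-1+o(1))\ell)$.

Since $A\le1$ and $\mathbf EA\to1$, Markov's inequality gives $S_k\ge(1-o(1))k$ with probability at least $1/2$. So the left side of (13) is at least $\exp(-((1-s)^2+o(1))\ell)$.

Comparing exponents gives $2-s\le2\kappa$, which is false for small $s$. ∎
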